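# How Many Layers Must Be Combined? A Sharp Square-Root Law for Conflict-Free Federated Descent on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedLF seeks an update that conflicts with no client in any layer, and it combines layers when this is impossible. We determine how much combining is unavoidable for $m$ smooth, strongly convex client losses with condition number $\kappa$. The requirement is that some group of layers has a common descent direction whenever all clients could jointly reduce their excess losses by a fraction $\varepsilon$. For $\varepsilon\le 1/2$, the necessary and sufficient group size, in the worst case over architectures, is $\Theta(\min\{m,\sqrt{m\kappa/\varepsilon}\})$. For fixed $\kappa>1$ and $\varepsilon\in(0,1]$, we find the exact leading constant as $m\to\infty$. When the clients share a minimizer, the answer is $(1+o(1))\frac{\kappa-1}{2\sqrt\kappa}\sqrt m$. The lower bound uses quadratics with at least $m$ layers. We also find the exact group size when only neighbouring layers may be combined, as in FedLF. For $\kappa\ge 3+2\sqrt2$ it is the whole network.

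**Contents**

- A Theoretical Analysis and Proof
  - A.1 Analysis of Layer Combination
  - A.2 Angle Bound and Counterexamples
  - A.3 Analysis of Sparse Directions
  - A.4 Convergence Analysis
  - A.5 Related Work and Difference
- B Limitation Analysis and Future Work

## A Theoretical Analysis and Proof

Section A.1 poses the problem and states the main results. Section A.2 reduces the problem to an angle condition and builds the counterexamples. Section A.3 proves the matching upper bound, and Section A.4 turns it into a convergent method. Section A.5 compares the results with earlier work.

### A.1 Analysis of Layer Combination

FedLF [12] pursues two goals besides its fairness objective: (1) no client should be opposed within any layer; (2) training should continue while all clients can still gain.

These goals can be incompatible. Take three one-parameter layers and three clients with gradients $(-1,1,1)^T$, $(1,-1,1)^T$ and $(1,1,-1)^T$. The direction $-(1,1,1)^T$ helps every client. On any one or two layers, however, two of the gradient fragments are opposite, so those layers have no common descent direction.

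FedLF handles such cases by joining a layer to its neighbours until a direction appears or the whole model is one block. Its protection against conflicts then holds only for the combined blocks. We ask how small any method can keep these blocks.

**[Setting].** There are $m\ge2$ clients and a model $\omega=(\omega_1,\dots,\omega_L)$ with $L$ layers of arbitrary sizes. Each loss $F_i$ is $\mu$-strongly convex with a $\beta$-Lipschitz gradient, and $\kappa=\beta/\mu>1$. Write $g_i=\nabla F_i(\omega)$ and $\Delta_i=F_i-\min F_i$. A subscript $l$ or $S$ restricts a vector to a layer $l$ or to a nonempty group $S$ of layers.

A group $S$ is *usable* at $\omega$ if some $d_S$ satisfies $g_{i,S}\cdot d_S<0$ for all $i$. FedLF obtains a nonzero direction on a block only if that block is usable.

For $\varepsilon\in(0,1]$, the model $\omega$ is *$\varepsilon$-improvable* if all $\Delta_i(\omega)>0$ and some $\omega'$ satisfies

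$$\Delta_i(\omega')\le(1-\varepsilon)\Delta_i(\omega),\qquad i=1,\dots,m.$$

For $\varepsilon=1$, this says that the clients share a minimizer and $\omega$ is not that minimizer.

Let $b^*=b^*(m,\kappa,\varepsilon)$ be the least $b$ such that, for all depths, layer sizes and losses as above, every $\varepsilon$-improvable model has a usable group of at most $b$ layers. The group may depend on the model and need not be consecutive. Define $b^*_{\rm adj}$ in the same way, but with the depth $L$ fixed and only consecutive groups allowed.

**[Previous bounds].** Carathéodory's theorem gives $b^*\le m$, without using the conditioning. Hu and Yu [8] observe that block-wise stationarity can be weaker than Pareto stationarity. Neither [8] nor [12] determines how large the blocks must be in terms of $m$ and $\kappa$.

**[Main results].** The answers depend on $\kappa$ and $\varepsilon$ through one number $\tau$. Set

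$$r=\sqrt{1-\varepsilon},\qquad K=\kappa\,\frac{1+r}{1-r},\qquad \tau=\frac{K-1}{2\sqrt K}=\frac{\kappa-1+(\kappa+1)r}{2\sqrt{\kappa\varepsilon}}. \tag{1}$$

Then $r\sqrt{\kappa/\varepsilon}\le\tau\le\sqrt{\kappa/\varepsilon}$. By the *many-client regime* we mean $m\to\infty$ with $\tau$ bounded away from zero and $\tau=o(\sqrt m)$. It includes every fixed pair $(\kappa,\varepsilon)$.

**Theorem 1 (arbitrary groups).** *In the setting above,*

$$\frac{m\tau}{\tau+\sqrt{m-1}}<b^*\le\min\{m,\ 4\tau\sqrt m+6\}. \tag{2}$$

*In particular, $b^*=\Theta(\min\{m,\sqrt{m\kappa/\varepsilon}\})$ for $\varepsilon\le1/2$. In the many-client regime,*

$$b^*=(1+o(1))\,\tau\sqrt m. \tag{3}$$

Say that an update $d$ has *width $b$* if the layers can be partitioned into groups of at most $b$ layers so that $g_{i,S}\cdot d_S\le0$ for every client $i$ and group $S$. Below the lower bound in (2), no choice of groups, directions or step sizes helps.

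**Theorem 2 (an open trap).** *Let $1\le b<m\tau/(\tau+\sqrt{m-1})$. There are quadratic losses in the setting above, on $m$ one-parameter layers, and a nonempty open set of $\varepsilon$-improvable models at which the only update of width $b$ is zero.*

Restricting to neighbours changes the answer.

**Theorem 3 (consecutive groups).** *In the setting above, let $q=\lceil\tau^{-2}\rceil$. Then $b^*_{\rm adj}=1$ if $m\le q$, and $b^*_{\rm adj}=\lceil L/q\rceil$ if $m>q$.*

**Remarks.** If $\kappa\ge3+2\sqrt2$ or $\varepsilon\le1/2$, then $\tau\ge1$ and $b^*_{\rm adj}=L$. FedLF can then be forced to combine the entire network, already with two clients. With a free choice of groups, the required size is bounded independently of the depth. The lower bounds remain valid under any additional fairness constraint, since such a constraint only removes directions.

### A.2 Angle Bound and Counterexamples

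We first show that $\arctan\tau$ is exactly the largest possible angle between a gradient and an improving displacement. We then place the clients' gradients at this angle.

#### A.2.1 The Exact Angle

**Lemma 1.** *Let $F$ be one of the losses, with excess loss $\Delta$, and suppose $\Delta(\omega')\le(1-\varepsilon)\Delta(\omega)$. Then $u=\omega-\omega'$ and $g=\nabla F(\omega)$ satisfy*

$$\mu\beta\|u\|^2+\varepsilon\|g\|^2\le E\,g\cdot u,\qquad E=(1+r)\beta+(1-r)\mu. \tag{4}$$

*Any $u$ and $g\ne0$ that satisfy (4) have $g\cdot u>0$ and form an angle of at most $\arctan\tau$.*

**Proof:** Assume $r>0$; the case $r=0$ follows by letting $r\downarrow0$. Translate so that $F$ has minimum $0$ at the origin. On pairs of vectors define the quadratic form

$$Q(x,y)=\frac\mu2\|x\|^2+\frac{\|y-\mu x\|^2}{2(\beta-\mu)}=\frac{\|y\|^2}{2\beta}+\frac{\mu\beta}{2(\beta-\mu)}\Big\|x-\frac y\beta\Big\|^2.$$

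The function $F-\frac\mu2\|\cdot\|^2$ is convex and $(\beta-\mu)$-smooth. The standard inequality for such functions [11, Theorem 2.1.5] gives, for all $x,x'$,

$$F(x)\ge F(x')+\nabla F(x')\cdot(x-x')+Q\big(x-x',\nabla F(x)-\nabla F(x')\big).$$

With $X=(\omega,g)$ and $Y=(\omega',\nabla F(\omega'))$, we obtain

$$F(\omega')-F(\omega)+g\cdot u\ge Q(X-Y),\qquad F(\omega')\ge Q(Y),\qquad F(\omega)\ge Q(X).$$

Add these with weights $r$, $1-r$ and $r(1-r)$:

$$F(\omega')-r^2F(\omega)+r\,g\cdot u\ge Q(Y-rX)+2r(1-r)Q(X).$$

By hypothesis $F(\omega')\le r^2F(\omega)$. Also $Q(Y-rX)\ge\frac\mu2\|u-(1-r)\omega\|^2$. Dividing by $r$ and using the second formula for $Q(X)$ gives

$$g\cdot u-\frac{1-r}\beta\|g\|^2\ge\frac\mu{2r}\|u-(1-r)\omega\|^2+\frac{\mu\beta}{(1-r)(\beta-\mu)}\Big\|(1-r)\Big(\omega-\frac g\beta\Big)\Big\|^2.$$

Since $\|x\|^2/p+\|x'\|^2/p'\ge\|x+x'\|^2/(p+p')$ for $p,p'>0$, the right side is at least

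$$\frac{\mu\beta}{(1+r)\beta-(1-r)\mu}\Big\|u-\frac{1-r}\beta g\Big\|^2.$$

Clearing the denominator and expanding yields (4).

If $g\neq0$, then (4) forces $g\cdot u>0$. By the arithmetic–geometric mean inequality, the cosine of the angle is at least $2\sqrt{\mu\beta\varepsilon}/E=2\sqrt K/(K+1)$. Its tangent is therefore at most $\tau$. Q.E.D.

**Lemma 2.** *Let nonzero $u,w\in\mathbb R^n$ form the angle $\arctan\tau$. There is a quadratic $F$ with minimum $0$ and Hessian eigenvalues in $\{\mu,\beta\}$ such that $F(u)>0$, $F(0)=(1-\varepsilon)F(u)$, and $\nabla F(u)$ is a positive multiple of $w$.*

**Proof:** Take $f(x)=\frac12(\beta x_2^2+\mu\sum_{j\ne2}x_j^2)$ and

$$x=\Big(\frac{\sqrt K}{1+r},\frac1{1-r},0,\dots,0\Big),\qquad y=r(-x_1,x_2,0,\dots,0).$$

Then $f(y)=r^2f(x)$ and $x-y=(\sqrt K,1,0,\dots,0)$. The gradient $\nabla f(x)$ is a positive multiple of $(1,\sqrt K,0,\dots,0)$. The angle between these two vectors has cosine $2\sqrt K/(K+1)$, so it equals $\arctan\tau$.

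Scale $x$ and $y$ so that $\|x-y\|=\|u\|$. Then transport $f$ by an isometry that sends $y$ to $0$, $x$ to $u$, and the direction of $\nabla f(x)$ to that of $w$. Q.E.D.

#### A.2.2 Counterexamples

Part 1 proves the lower bound of Theorem 1. Parts 2 and 3 prove Theorems 2 and 3. All three use the following instance, for an integer $k\ge2$. In $\mathbb R^k$, with one coordinate per layer, put

$$u=\vec1,\qquad w_i=\vec1-\lambda_ke_i\quad(1\le i\le k),\qquad\lambda_k=\frac{k\tau}{\tau+\sqrt{k-1}}<k. \tag{5}$$

The component of $w_i$ along $u$ is $(k-\lambda_k)/\sqrt k$, and its orthogonal component has length $\lambda_k\sqrt{(k-1)/k}$. The angle is thus $\arctan\tau$. Lemma 2 supplies losses $F_1,\dots,F_k$ for which $\omega=\vec1$ is $\varepsilon$-improvable, with $\omega'=0$, and each $g_i$ is a positive multiple of $w_i$.

**[Part 1].** Take $k=m$ and any group $S$ with $|S|\le\lambda_m$. Choose $j\notin S$. Then

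$$\sum_{i\in S}w_{i,S}+(\lambda_m-|S|)\,w_{j,S}=0. \tag{6}$$

The coefficients are nonnegative and not all zero, so $S$ is not usable. Hence $b^*>\lambda_m$. Q.E.D.

The same bound holds in every architecture with $L\ge m$. Give each extra parameter $x$ the additional loss $\mu x^2/2$ for all clients, and set it to zero.

**[Part 2].** Now let $|S|\le b<\lambda_m$. All coefficients in (6) are positive. The vectors in (6) span $\mathbb R^S$, because $w_{j,S}-w_{i,S}=\lambda_me_i$. Hence $\max_i g_{i,S}\cdot d_S>0$ for every unit vector $d_S$.

By compactness, this inequality holds for all such $S$ throughout a neighbourhood of $\vec1$. There, every update of width $b$ is zero.

If $\varepsilon=1$, all models near $\vec1$ are $1$-improvable. If $\varepsilon<1$, run the construction with a slightly larger $\varepsilon'$ for which $b<\lambda_m$ still holds. All models near $\vec1$ are then $\varepsilon$-improvable by continuity. Q.E.D.

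**[Part 3].** For the upper bound, let $\omega$ be $\varepsilon$-improvable and put $u=\omega-\omega'$. Rescale each $g_i$ to be the projection of $u$ onto the line through $g_i$. By Lemma 1 the scaling factor is positive, and

$$\|u-g_i\|^2\le\frac{\tau^2}{1+\tau^2}\|u\|^2.$$

Split the layers into $\lceil L/b\rceil$ consecutive groups of size at most $b$, and suppose none is usable. Each group $S$ then has a client $i$ with $g_{i,S}\cdot u_S\le0$, so $\|u_S\|^2\le\|u_S-g_{i,S}\|^2$. Sum over the groups, collecting those that belong to the same client. This gives

$$\min\{m,\lceil L/b\rceil\}\ge1+\tau^{-2}>q.$$

So a usable group exists whenever $m\le q$ or $b\ge\lceil L/q\rceil$.

For the lower bound, let $m>q$ and $1\le b<\lceil L/q\rceil$, so that $qb+1\le L$. Use (5) with $k=q+1$. Since $\tau^2(k-1)\ge1$, we have $\lambda_k\ge1$. Place the $k$ coordinates in layers $1,b+1,\dots,qb+1$. Pad the other layers as after Part 1, and repeat clients to reach $m$.

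A consecutive group of at most $b$ layers contains at most one of the $k$ coordinates, and all its other gradient entries vanish. On that coordinate, the vectors $w_i$ take both the value $1-\lambda_k\le0$ and the value $1$. So the group is not usable. Q.E.D.

### A.3 Analysis of Sparse Directions

We now show that the symmetric instance (5) is asymptotically the worst possible. The task is to replace $u$ by a vector supported on few layers, and we treat it as a rounding problem. Inequalities between a vector and a scalar are meant entrywise.

#### A.3.1 Rounding with a Sharp Constant

For $c\in[0,1]^N$, let $\mathrm{fr}(c)$ count the coordinates in $(0,1)$. For $0<\alpha\le1$, call a smooth function on the cube *$\alpha$-tame* if its Hessian at every point can be written as $M-D$, where $M$ is positive semidefinite and $D$ is diagonal with

$$D_{jj}>0,\qquad D_{jj}\ge(1+\alpha)M_{jj}.$$

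**Lemma 3.** *Let $c$ minimize an $\alpha$-tame function over the cube, subject to $e$ linear equations and finitely many additional linear inequalities. If $k$ of these inequalities are tight at $c$, then $\mathrm{fr}(c)\le2(k+e)/\alpha$.*

**Proof:** Restrict $M$ and $D$ to the $n=\mathrm{fr}(c)$ fractional coordinates. The directions on these coordinates that preserve the equations and the tight inequalities form a subspace $V$ with $\dim V\ge n-k-e$. Both signs of each such direction are feasible, so minimality gives $v^TMv\ge v^TDv$ on $V$.

The positive semidefinite matrix $D^{-1/2}MD^{-1/2}$ therefore has trace at least $\dim V$. Its diagonal entries are at most $1/(1+\alpha)$. Hence $n-k-e\le n/(1+\alpha)$, that is, $n\le(1+1/\alpha)(k+e)$. Q.E.D.

**Lemma 4.** *Let $A$ have at most $2m$ rows and entries in $[-\delta,\delta]$, where $\delta>0$. Let $a\in[0,1]^N$ satisfy $\sum_jA_{ij}^2a_j\le\delta^2$ for every row $i$. Given an $\alpha$-tame $\Phi$ and four linear functionals, there is $c\in[0,1]^N$ that agrees with $a$ on the functionals and satisfies*

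$$A(c-a)\le\sqrt\delta,\qquad\Phi(c)+\mathrm{fr}(c)\le\Phi(a)+\frac8\alpha\Big(1+me^{-1/(5\sqrt\delta)}\Big). \tag{7}$$

**Proof:** Put $\theta=1/(5\delta)$ and

$$h_i(c)=\theta\big((A(c-a))_i-\sqrt\delta\big)+2\theta^2\sum_jA_{ij}^2c_j(1-c_j).$$

The Hessian of $e^{h_i}$ is $e^{h_i}\big(\nabla h_i\nabla h_i^T-4\theta^2\,\mathrm{diag}_j(A_{ij}^2)\big)$. On the cube, $|\partial_jh_i|\le\frac75\theta|A_{ij}|$, and $2(7/5)^2<4$. So

$$\Psi=\Phi+\frac2\alpha\sum_ie^{h_i}$$

is $\alpha$-tame.

Let $c$ minimize $\Psi$ over the cube, subject to the four equations and $A(c-a)\le\sqrt\delta$. The point $a$ is feasible. Each tight row has $e^{h_i(c)}\ge1$, so Lemma 3 gives

$$\Phi(c)+\mathrm{fr}(c)\le\Psi(c)+8/\alpha\le\Psi(a)+8/\alpha.$$

Finally $h_i(a)\le-1/(5\sqrt\delta)+2/25$, which yields (7). Q.E.D.

**Lemma 5.** *Let $U$ be an $m\times N$ matrix whose columns have Euclidean norm at most $1$. Let $c^0\ge0$ satisfy $Uc^0=0$ and $\sum_jc^0_j\le B$, and fix three linear functionals.*

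*(a) Some $c\ge0$ agrees with $c^0$ on the functionals and satisfies $Uc\le2$ and $|\mathrm{supp}\,c|\le2B+6$.*

*(b) There is an absolute constant $\delta_0>0$ with the following property. Suppose also that $\sum_jU_{ij}^2c^0_j\le2B/m$ for all $i$, that $B\ge m^{5/12}$, and that $\delta:=(B/m)^{1/7}\le\delta_0$. Then some $c\ge0$ agrees with $c^0$ on the functionals and satisfies*

$$Uc\le1+2\sqrt\delta,\qquad|\mathrm{supp}\,c|\le(1+23\delta)B.$$

**Proof:** We may split a column into identical copies that share its weight. Adding the weights of the copies at the end does not increase the support. So the entries of $c^0$ can be taken as small as we wish.

**[Part (a)].** Assume $c^0\in[0,1]^N$. The function

$$\Psi(c)=\sum_jc_j+\sum_jc_j(1-c_j)+\tfrac12\|Uc\|^2$$

has Hessian $U^TU-2I$, so it is $1$-tame. Minimize it over the cube, subject to the three equations and $Uc\le2$.

Suppose the minimizer has $s$ coordinates equal to $1$ and $k$ tight rows. Then $s+2k\le\Psi(c)\le\Psi(c^0)\le2B$. By Lemma 3, its support has size at most $s+2(k+3)\le2B+6$.

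**[Part (b), preparation].** Call an entry *large* if $|U_{ij}|>\delta$. We round twice. The first rounding leaves columns whose large entries lie in different rows, apart from a few exceptional columns. In the second rounding, each row therefore pays for at most one large entry.

Assume $c_j^0\le\delta$, and add $\sum_jc_j$ as a fourth functional. The hypotheses give $m=B\delta^{-7}$ and $1\le B\delta^5$. For small $\delta_0$, the last term of (7) is thus at most $16\delta^5B/\alpha$. Define $T_{ij}=\min\{1,U_{ij}^2/\delta^2\}$. Then

$$\sum_iT_{ij}^2\le\delta^{-2},\qquad Tc^0\le2\delta^5. \tag{8}$$

**[Part (b), first rounding].** Put

$$\Phi_1(c)=\sum_i\sum_{j\ne j'}T_{ij}T_{ij'}c_jc_{j'}+\delta^2\sum_jc_j(1-c_j),$$

where the pairs $(j,j')$ are ordered. Its Hessian is $M-D$ with $M=2T^TT$ and $D_{jj}=M_{jj}+2\delta^2$. By (8), $\Phi_1$ is $\delta^4$-tame. At $a=c^0/\delta$,

$$\Phi_1(a)\le m(2\delta^4)^2+\delta B=5\delta B.$$

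Let $A$ consist of the rows of $\delta U$ and $\delta T$. Each sum $\sum_jA_{ij}^2a_j$ is at most $2\delta^6\le\delta^2$. Lemma 4 gives $c'$ with

$$\Phi_1(c')+\mathrm{fr}(c')\le21\delta B. \tag{9}$$

The vector $c^1=\delta c'$ agrees with $c^0$ on all four functionals, and

$$Uc^1\le\sqrt\delta,\qquad Tc^1\le2\delta^5+\sqrt\delta\le1. \tag{10}$$

Call column $j$ *good* if $c'_j=1$ and there is no $j'\ne j$ with $c'_{j'}=1$ such that columns $j$ and $j'$ have large entries in a common row. Every other column in the support either is fractional or is the first index of a term equal to $1$ in $\Phi_1(c')$. By (9), there are at most $21\delta B$ such columns.

**[Part (b), second rounding].** Fix $c_j=c^1_j$ on all columns that are not good. On the good columns, if there are any, apply Lemma 4 with the following data:

- The starting point is $a_j=c^1_j=\delta$.
- The matrix $A$ is $U$ with its large entries replaced by zero.
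- The potential is the $1$-tame function $\Phi_2(c)=\sum_jc_j+\delta\sum_jc_j(1-c_j)$.

The row condition holds by (10), since $\sum_jA_{ij}^2a_j\le\delta^2(Tc^1)_i\le\delta^2$. After this rounding, the number of nonzero good coordinates is at most

$$\Phi_2(a)+16\delta^5B\le(1+\delta+16\delta^5)B.$$

Adding the exceptional columns gives $|\mathrm{supp}\,c|\le(1+23\delta)B$ for small $\delta_0$.

It remains to bound $Uc=Uc^1+U(c-c^1)$. The first term is at most $\sqrt\delta$. In the second, the entries that are not large contribute at most $\sqrt\delta$, by (7). Each row has at most one large entry among the good columns, and it contributes at most $1$. Q.E.D.

#### A.3.2 From Rounding to Layers

**Proposition 1.** *Let nonzero $g_1,\dots,g_m$ form angles of at most $\arctan\tau$ with $u\ne0$. Let $g_P$ be any vector, and let $\sigma\in(0,1)$. There is $v$ with*

$$g_i\cdot v\ge\sigma\,g_i\cdot u\ \ (1\le i\le m),\qquad g_P\cdot v=g_P\cdot u,\qquad\|v\|\le\sqrt L\,\|u\|, \tag{11}$$

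*supported on at most $4\tau\sqrt m/(1-\sigma)+6$ layers. For fixed $\sigma$ in the many-client regime, $(1+o(1))\tau\sqrt m/(1-\sigma)$ layers suffice, uniformly over the architecture and the vectors.*

**Proof:** Normalize so that $\|u\|=1$ and $g_i\cdot u=1$. Then $\|g_i-u\|\le\tau$. Set $v_l=0$ wherever $u_l=0$. For the other layers, define $p_l$ and $x_l\in\mathbb R^m$ by

$$p_l=\|u_l\|^2,\qquad x_{il}=\frac{(u_l-g_{i,l})\cdot u_l}{p_l\,\tau\sqrt m}.$$

Then $\sum_lp_l=1$ and $\sum_lp_lx_{il}=0$. The Cauchy–Schwarz inequality gives $\sum_lp_lx_{il}^2\le1/m$.

Let $\nu_l=(1+\|x_l\|^2)/2$. Then $\nu_l\ge\max\{\|x_l\|,1/2\}$ and $\sum_lp_l\nu_l\le1$. For $B>0$, put

$$U_{il}=x_{il}/\nu_l,\qquad c^0_l=Bp_l\nu_l.$$

The columns of $U$ have norm at most $1$, and

$$Uc^0=0,\qquad \sum_lc_l^0\le B,\qquad \sum_lU_{il}^2c^0_l\le2B/m.$$

For $c\ge0$, set $v_l=(c_l/c^0_l)u_l$. Substituting the definitions gives

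$$g_i\cdot v=u\cdot v-\frac{\tau\sqrt m}B(Uc)_i. \tag{12}$$

Apply Lemma 5 with the functionals $u\cdot v$, $g_P\cdot v$ and $\sum_l(c_l/c_l^0)\|u_l\|$. Preserving them gives $u\cdot v=1$, $g_P\cdot v=g_P\cdot u$, and $\|v\|\le\sum_l\|u_l\|\le\sqrt L$.

For the first bound, use (12) and Lemma 5(a) with $B=2\tau\sqrt m/(1-\sigma)$.

For the second, fix $\zeta>0$ and take $B=(1+\zeta)\tau\sqrt m/(1-\sigma)$. In the many-client regime, $\delta\to0$ and eventually $B\ge m^{5/12}$. For large $m$, Lemma 5(b) then gives $Uc\le1+\zeta$ with support at most $(1+o(1))B$. By (12), $g_i\cdot v\ge\sigma$. Since $\zeta$ is arbitrary, the bound follows. Q.E.D.

**Proof of Theorem 1:** The lower bound is Part 1 of Section A.2.2. It is at least $\frac12\min\{m,\tau\sqrt m\}$, and it equals $(1-o(1))\tau\sqrt m$ in the many-client regime.

For the upper bounds, let $\omega$ be $\varepsilon$-improvable and $u=\omega-\omega'$. By Lemma 1, the vectors $(g_{i,l}\cdot u_l)_{i\le m}$, one for each layer, sum to a positive vector in $\mathbb R^m$. By Carathéodory's theorem for cones, this sum is a nonnegative combination of at most $m$ of them. Those layers form a usable group, so $b^*\le m$.

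Lemma 1 also lets us apply Proposition 1. The support of $v$ is usable, with direction $-v$. Letting $\sigma\downarrow0$ gives the remaining upper bounds in (2) and (3). Q.E.D.

**Remarks.** With one coordinate per layer, the same proof gives a statement about linear separation. Suppose $m$ unit vectors all have inner product at least $\gamma\in(0,1)$ with some unit vector. Then they all have positive inner product with a vector that has at most $(1+o(1))\sqrt{m(\gamma^{-2}-1)}$ nonzero coordinates, for fixed $\gamma$ as $m\to\infty$. The vectors (5) show that the leading constant is optimal.

### A.4 Convergence Analysis

Groups of about this size also suffice for a whole training run. Assume that all clients report exact gradients in every round and that the server knows $\mu$ and $\beta$. Fix $\sigma\in(0,1)$. In round $t$ the server proceeds as follows.

1. It stops if some $g_i=0$, or if no $u$ satisfies (4) for all of $g_1,\dots,g_m$. The latter is a convex feasibility problem.
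2. Otherwise it takes such a $u$, obtains $v$ from Proposition 1, and sets $\omega^{t+1}=\omega^t-\eta v$ with $\eta=\sigma/(2\kappa L)$.

**Theorem 4.** *In the setting of Section A.1, every update of this method has width at most $4\tau\sqrt m/(1-\sigma)+6$. In the many-client regime it can be given width $(1+o(1))\tau\sqrt m/(1-\sigma)$. The method stops only at a model that is not $\varepsilon$-improvable, and every update satisfies*

$$\Delta_i(\omega^{t+1})\le\Big(1-\frac{\sigma^2\varepsilon}{4\kappa^2L}\Big)\Delta_i(\omega^t),\qquad i=1,\dots,m.$$

**Proof:** The stopping claim follows from Lemma 1. For the width, take the support of $v$ as one group and each other layer as its own group.

Since $E\le2\beta$, inequality (4) and strong convexity give

$$\|u\|^2\le\frac2\mu\,g_i\cdot u,\qquad g_i\cdot u\ge\frac{\varepsilon\|g_i\|^2}{2\beta}\ge\frac\varepsilon\kappa\Delta_i(\omega^t).$$

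By smoothness and (11),

$$F_i(\omega^t)-F_i(\omega^{t+1})\ge(\eta\sigma-\eta^2\kappa L)\,g_i\cdot u=\frac{\sigma^2}{4\kappa L}\,g_i\cdot u.$$

Combining the last two displays proves the claim. Q.E.D.

If the clients share a minimizer, the method converges to it linearly. If they do not, $\sum_i\Delta_i$ has a positive minimum, so the method stops after finitely many rounds.

### A.5 Related Work and Difference

**[FedLF].** Layer-level conflicts and the rule of combining neighbours come from Pan et al. [12], who build on the common descent direction of Fliege and Svaiter [6]. Their analysis places no bound on the combined blocks. Theorems 1 and 3 show how small a bound can be guaranteed, with and without the restriction to neighbours.

**[Partitioned MGDA].** Hu and Yu [8] choose a partition of the variables from the dependence of objectives on variables. Here no sparsity is assumed, and the groups may change in every round.

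**[Interpolation inequalities].** For $\varepsilon=1$, Lemma 1 is the classical inequality in [11, Theorem 2.1.12]. De Klerk, Glineur and Taylor [5] combine three interpolation inequalities, with multipliers of the same form as ours, to find the decrease guaranteed along an inexact gradient direction. Lemma 1 applies this technique to the converse question of which angles permit a given decrease.

**[Sparsification by discrepancy].** Grønlund, Larsen and Mathiasen [7] use discrepancy to sparsify a classifier with bounded entries while preserving its margins. Dadush et al. [4] and Reis and Rothvoss [13] reduce approximate Carathéodory problems to vector balancing. For points in the Euclidean unit ball, [13] obtains coordinatewise error $O(\sqrt{\log m}/b)$ with $b$ points.

The recently announced proof of the Komlós conjecture by Guo, Fang and Lu (see [1, 9]) removes this logarithm. Combined with Lemma 1 and the change of variables in Proposition 1, it gives another route to the order $\tau\sqrt m$. That route loses a constant factor, so it does not yield (3). Our proofs do not use it.

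**[Rounding tools].** Lemmas 3 and 4 are minimization versions of known ideas. Keeping tight rows fixed is the partial colouring method of Lovett and Meka [10]. Comparing a quadratic form with its diagonal follows Bansal, Dadush and Garg [3] and Bansal [2]. The variance correction in $h_i$ is taken from [2]. Separating large and small entries is also standard.

The step that we believe is new is the two-stage rounding in Lemma 5(b). It uses the bound on each row's variance to place the large entries in different rows, and this gives the leading constant $1$.

## B Limitation Analysis and Future Work

(1) The upper bounds assume strong convexity and exact gradients from all clients. The method of Section A.4 moves one group and freezes the other layers. We make no claim that its round count is optimal, and we do not analyze the cost of computing the rounding.

(2) The upper bounds concern conflicts with client gradients. If $g_P$ is the gradient of FedLF's fairness objective $-\cos(\vec1,F(\omega))$, then (11) shows that sparsifying $u$ preserves its first-order effect on that objective. It does not show that a fairness-improving $u$ exists. Such a direction need not exist, contrary to the assertion in [12, Appendix A.1]: $g_P=0$ whenever the losses are equal and positive, as they are at the non-stationary model $\vec1$ in the instance (5).

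(3) The lower bound in Theorem 1 needs $L\ge m$. For $2\le L<m$, repeating clients gives the same bound with $L$ in place of $m$, and we have not determined the sharp dependence on $L$. The open trap of Theorem 2 uses one-parameter layers. For wider layers we prove only that models without a small usable group exist. The leading constant when $\tau$ is comparable to $\sqrt m$ is also not determined here.
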